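# Empirical Mechanism Design: A Short Consistency Proof for Finite Problems with Unique Equilibria

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A designer who chooses a mechanism by solving games estimated from samples would like the choice to be correct in the long run. Vorobeychik, Kiekintveld, and Wellman proved that it almost surely is, provided that the design space and the games are finite, each true game has a unique Nash equilibrium, and welfare is continuous at that equilibrium. We prove their theorem in full with a single passage to the limit and no lemmas. The proof involves no regret estimate, no convergence result for equilibrium sets or welfare estimates, and no optimality gap. Beyond elementary analysis, it uses only the strong law of large numbers and the existence of equilibria.

**Categories and Subject Descriptors**

I.6 [**Computing Methodologies**]: Simulation and Modeling; G.3 [**Mathematics of Computing**]: Probability and Statistics

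**General Terms**

Economics, Theory

**Keywords**

Empirical Mechanism Design, Nash Equilibrium, Consistency

## 1. MOTIVATION

We begin with the episode that gave rise to the question. The organizers of a supply-chain trading competition wanted agents to stop buying most of their components on the first day. They introduced a storage charge and later raised it sharply, but the early buying continued. To find out whether some other charge would have worked, Vorobeychik, Kiekintveld, and Wellman [12] simulated play under several charges, estimated the equilibria of each resulting game, and compared the outcomes.

A comparison of this kind rests on noisy payoffs, and equilibria can jump when payoffs move slightly. One must therefore ask whether more data eventually leads to the right design. The main theorem of [12], Theorem 7 there, says that it does for finite problems with unique equilibria and welfare continuous at those equilibria. Its proof tracks the sampling error from payoffs to regret, from regret to equilibrium sets, from equilibrium sets to welfare, and from welfare to the designer's choice.

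We start from the choice instead. Each time the designer prefers one setting to another, two empirical equilibria witness the preference. Both the preference and the equilibrium conditions are weak inequalities. If the preference recurs forever, we take limits in all of these inequalities at once and find that it was correct.

Below we state the theorem, compare this argument with the earlier routes, and record what it gives for compact design spaces and multiple equilibria. The techniques are classical. Our contribution is to arrange them so that the intermediate convergence results are no longer needed.

## 2. PRELIMINARIES

Throughout, $I$ is a finite set of players, player $i$ has a finite nonempty set $A_i$ of pure strategies, and $A=\prod_i A_i$. The set $S$ of mixed strategy profiles is a product of simplices, and hence compact. A profile $s\in S$ gives $a\in A$ the probability $s(a)=\prod_i s_i(a_i)$.

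DEFINITION 1. *A profile $s\in S$ is a* Nash equilibrium *for payoffs $v_i:A\to\mathbb{R}$ if*

$$\sum_{a\in A}s(a)\,[v_i(a)-v_i(b,a_{-i})]\ \ge\ 0\qquad\text{for all } i\in I,\ b\in A_i. \tag{1}$$

Here $(b,a_{-i})$ is the profile $a$ with player $i$'s strategy replaced by $b$. The left side of (1) is a polynomial in the probabilities and payoffs. (The notation of [12] also admits correlated distributions on $A$. Our proofs are unchanged if $S$ is taken to include them.)

We rely on two published results, both of which the original proof also needs.

- **Existence of equilibria** [8]. Every finite game has a mixed Nash equilibrium. Without this, the designer's estimate would not be defined.
- **Strong law of large numbers** [5]. The averages of an i.i.d. sequence of integrable random variables converge almost surely to their mean.

## 3. THE MODEL

We use the model of [12]. The designer picks a setting $\theta$ from a nonempty set $\Theta$. This induces a game $\Gamma_\theta$ with payoffs $u_i(a,\theta)$ and set of Nash equilibria $\mathcal N(\theta)$. If the players then use the profile $s$, the designer obtains welfare $W(s,\theta)\in\mathbb{R}$.

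The payoffs are known only through samples. For each $(i,a,\theta)$ there is an i.i.d. sequence of integrable observations with mean $u_i(a,\theta)$, and $u_{n,i}(a,\theta)$ is the average of the first $n$. Different sequences may be dependent. We write $\mathcal N_n(\theta)$ for the nonempty set of equilibria of the *empirical game* with payoffs $u_{n,i}(\cdot,\theta)$.

Uniqueness of equilibrium need not survive small changes in payoffs [10], so the designer must be prepared to evaluate a whole set of empirical equilibria.

DEFINITION 2. *A* score *for $\theta$ at stage $n$ is any $V_n(\theta)\in[-\infty,\infty]$ such that*

$$\inf_{s\in\mathcal N_n(\theta)}W(s,\theta)\ \le\ V_n(\theta)\ \le\ \sup_{s\in\mathcal N_n(\theta)}W(s,\theta). \tag{2}$$

This covers all three criteria of [12]: the infimum, the supremum, and an expectation over the equilibrium set. The designer's estimate is any

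$$\hat\theta_n\in\arg\max_{\theta\in\Theta}V_n(\theta).$$

When each $\Gamma_\theta$ has a unique equilibrium $s^*(\theta)$, the three criteria agree on the true games, and the optimal settings form the set

$$\Theta^*=\arg\max_{\theta\in\Theta}W(s^*(\theta),\theta).$$

## 4. CONVERGENCE RESULTS

### 4.1 Consistency

THEOREM 1 ([12, Theorem 7]). *Let $\Theta$ and $A$ be finite. Assume that every $\Gamma_\theta$ has exactly one Nash equilibrium $s^*(\theta)$, and that $W(\cdot,\theta)$ is continuous at $s^*(\theta)$. Then almost surely, however scores are assigned and ties are broken, $\hat\theta_n\in\Theta^*$ for all sufficiently large $n$. In particular, if $\Theta^*=\{\theta^*\}$, then $\hat\theta_n\to\theta^*$ almost surely.*

The complete proof is in Appendix A.1.

As in the original, $W(\cdot,\theta)$ needs to be continuous at only one point. It may be unbounded, and the extrema in (2) need not be attained. The original proof takes the optimal setting to be unique. We state the conclusion in terms of $\Theta^*$ because, when several settings are optimal, the estimate may alternate among them, for example if $W$ is constant.

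### 4.2 Comparison of Proofs

The proof in [12] rests on three earlier results of that paper. Two concern *regret*, the largest gain available from a unilateral deviation: it converges uniformly (Theorem 3) and is continuous (Lemma 5). The third is that the empirical equilibrium sets converge in directed Hausdorff distance (Theorem 6). Later perturbation bounds [2, 9] shorten the first of these steps but leave the others in place.

The shortest alternative we know can be assembled from textbook material. One shows that the Nash correspondence has a closed graph [6, Section 1.3.2] and deduces by compactness that $\mathcal N_n(\theta)$ shrinks to $s^*(\theta)$. One then shows that every score converges, and finally makes all score errors smaller than half the gap between the best and second-best welfare. Table 1 lists the steps on each route.

| Step | Regret route | Closed-graph route | Appendix A.1 |
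|---|:-:|:-:|:-:|
| Show that regret converges uniformly | ✓ | | |
| Bound regret below, away from equilibrium | ✓ | | |
| Pick two witnesses for a recurring choice | | | ✓ |
| Take limits in inequalities along a subsequence | | ✓ | ✓ |
| Show that equilibrium sets converge | ✓ | ✓ | |
| Show that scores converge | ✓ | ✓ | |
| Compare errors with the optimality gap | ✓ | ✓ | |

**Table 1: Steps needed in addition to the two results quoted in Section 2.**

Our proof keeps the one-line limit that underlies the closed-graph property and carries it out directly. The choice of witnesses replaces the last three steps of the table.

Although we do not need Theorem 6 of [12], the same limit proves it. Suppose that the payoffs converge and that, for some $\delta>0$, infinitely many $\mathcal N_n(\theta)$ contain a profile at distance at least $\delta$ from $\mathcal N(\theta)$. A limit point of these profiles lies outside $\mathcal N(\theta)$ and yet satisfies (1) for $\Gamma_\theta$, which is impossible.

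### 4.3 Relaxing the Assumptions

The omitted steps are not implicit in our argument, since it continues to work where two of them fail. On an infinite design space there may be no optimality gap, and with multiple equilibria the scores may not converge. The next result allows both. It is deterministic, and uniform convergence of the payoffs is a hypothesis, which the strong law supplies when $\Theta$ is finite.

PROPOSITION 2. *Let $A$ be finite and $\Theta$ a compact metric space. Assume that each $u_i(a,\cdot)$ is continuous, that $u_{n,i}(a,\cdot)\to u_i(a,\cdot)$ uniformly, and that the maximizers $\hat\theta_n$ exist. Let $W$ be jointly continuous at every $(s,\theta)$ with $s\in\mathcal N(\theta)$. Then for every limit point $\theta$ of $(\hat\theta_n)$ and every $\theta'\in\Theta$, there are $s\in\mathcal N(\theta)$ and $t\in\mathcal N(\theta')$ with $W(s,\theta)\ge W(t,\theta')$.*

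The proof is in Appendix A.2.

COROLLARY 3. *If, in addition, every $\Gamma_\theta$ has a unique equilibrium, then $\Theta^*$ is nonempty and the distance from $\hat\theta_n$ to $\Theta^*$ tends to zero.*

PROOF. By compactness, every subsequence of $(\hat\theta_n)$ has a limit point. By Proposition 2, that point lies in $\Theta^*$. □

Uniqueness cannot simply be dropped from Theorem 1. Take $\Theta=\{0,1\}$, the infimum criterion, and one player with strategies $x$ and $y$, where $y$ always pays 0. Under setting 0, $x$ always pays 1 and welfare is $1/2$. Under setting 1, $x$ pays $\pm1$ with equal probability and welfare is $s(x)$.

Every profile is an equilibrium of $\Gamma_1$, so its worst-case welfare is 0 and setting 0 is optimal. However, $V_n(1)=1$ when the first $n$ observations of $x$ have a positive sum, and $V_n(1)=0$ otherwise. A simple random walk almost surely takes both signs infinitely often [5]. Thus the score never converges, and the wrong setting is chosen infinitely often.

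## 5. RELATED WORK

The model and Theorem 1 are due to Vorobeychik, Kiekintveld, and Wellman [12], and Vorobeychik [11] continued the asymptotic study of empirical equilibria. Tuyls et al. [9] showed that if payoffs are estimated to within $\epsilon$, then empirical equilibria are $2\epsilon$-equilibria of the true game. Areyan Viqueira et al. gave containments in both directions [2], and studied the learning of approximately optimal mechanisms when agents play approximate equilibria [1]. Cousins et al. [4] showed that the welfare of best and worst equilibria is not Lipschitz in the payoffs, and our example in Section 4.3 is an instance of that instability. Wellman et al. [13] survey the field.

The closest antecedents of our method lie in game theory and optimization. Taking limits in (1) is the standard proof that the Nash correspondence has a closed graph, as in Fudenberg and Tirole [6]. Taking limits in a comparison between a maximizer and a fixed rival is familiar from proofs of Berge's maximum theorem [3]. Loridan and Morgan [7] developed a general approximation scheme for leader–follower problems, and Xu and Zhang [14] proved almost sure convergence of equilibria under sample average approximation. We claim neither limit argument as new. Our proof performs the two simultaneously, on one pair of witnesses.

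## 6. CONCLUSION

For finite design problems with unique equilibria and welfare continuous at them, consistency follows from the fact that weak inequalities survive limits. Treating the designer's preference as one more such inequality removes the need to estimate regret, equilibrium sets, or scores. It also handles the optimistic, pessimistic, and expected-welfare criteria together, with no special treatment of ties. Like the original proof, the argument gives no bound on the number of samples required.

## APPENDIX

## A. PROOFS

### A.1 Proof of Theorem 1

By the strong law, almost surely all of the finitely many averages $u_{n,i}(a,\theta)$ converge to their means. Fix such an outcome. Since $\Theta$ is finite, from some stage on $\hat\theta_n$ takes only values that it takes infinitely often. It suffices to show that any such value $\theta$ is at least as good as any $\theta'\in\Theta$.

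Whenever $\hat\theta_n=\theta$, we have

$$\sup_{s\in\mathcal N_n(\theta)}W(s,\theta)\ \ge\ V_n(\theta)\ \ge\ V_n(\theta')\ \ge\ \inf_{t\in\mathcal N_n(\theta')}W(t,\theta').$$

Both sets are nonempty, so, whether or not these extrema are finite, there are $s_n\in\mathcal N_n(\theta)$ and $t_n\in\mathcal N_n(\theta')$ with

$$W(s_n,\theta)\ \ge\ W(t_n,\theta')-1/n. \tag{3}$$

Since $S\times S$ is compact, $(s_n,t_n)$ converges to some $(s,t)$ along a subsequence of these $n$. The inequalities (1) for $s_n$ and $t_n$ are polynomial in the probabilities and payoffs, so in the limit they hold for $s$ in $\Gamma_\theta$ and for $t$ in $\Gamma_{\theta'}$. By uniqueness, $s=s^*(\theta)$ and $t=s^*(\theta')$. Welfare is continuous at these two profiles, so (3) gives

$$W(s^*(\theta),\theta)\ \ge\ W(s^*(\theta'),\theta').\qquad\square$$

### A.2 Proof of Proposition 2

Restrict attention to a subsequence along which $\hat\theta_n\to\theta$. As in A.1, the inequality $V_n(\hat\theta_n)\ge V_n(\theta')$ and (2) provide $s_n\in\mathcal N_n(\hat\theta_n)$ and $t_n\in\mathcal N_n(\theta')$ with

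$$W(s_n,\hat\theta_n)\ \ge\ W(t_n,\theta')-1/n. \tag{4}$$

Pass to a further subsequence along which $(s_n,t_n)\to(s,t)$. For all $i$ and $a$, we have $u_{n,i}(a,\theta')\to u_i(a,\theta')$ and

$$|u_{n,i}(a,\hat\theta_n)-u_i(a,\theta)|\ \le\ \sup_{\tau\in\Theta}|u_{n,i}(a,\tau)-u_i(a,\tau)|+|u_i(a,\hat\theta_n)-u_i(a,\theta)|\ \to\ 0.$$

Taking limits in (1) therefore gives $s\in\mathcal N(\theta)$ and $t\in\mathcal N(\theta')$. Hence $W$ is continuous at $(s,\theta)$ and at $(t,\theta')$, and (4) gives $W(s,\theta)\ge W(t,\theta')$. □
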